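\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!60!black,citecolor=blue!60!black,urlcolor=blue!60!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathcal{R}_n}
\newcommand{\us}{\underline{s}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

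\title{Minimax regret for H\"older functions with one rough direction:\\ when an unknown orientation has a polynomial price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential maximization of a noisy function on $\RR^d$ that has H\"older smoothness $\alpha$ in one unknown direction and $\beta>\alpha$ in the other directions of an orthonormal frame. The indices are known, a maximizer lies in a given cube, and the design is unrestricted. Under mild conditions on the noise we determine the minimax cumulative regret, up to a factor $n^{o(1)}$, for all $d\ge2$ and all such $\alpha,\beta$. For estimation at a point, an unknown orientation is known to force a logarithmic loss. For the regret, the loss can be a power of $n$. This happens if and only if $d\ge4$ and $\beta>\max\{6,\,4+8/(d-3)\}$, and the exponent is explicit. No power of $n$ is lost if only the final recommendation is evaluated. The lower bound hides a thin bump tangent to a sphere of almost optimal points. The matching strategy samples on curved charts, built by repeated semialgebraic parametrization of the estimated level sets.
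\end{abstract}

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

The cost of not knowing the directions in which a regression function is smooth depends on what is to be done with the function. In this paper it is to be maximized. We observe
\begin{equation}\label{eq:model}
    Y_i=F(X_i)+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where a possibly randomized strategy chooses each $X_i\in\RR^d$ after seeing the earlier observations. Each observation costs $\Delta(X_i)$, where $\Delta(x)=\max F-F(x)$. The minimax regret over a class $\FF$ is
\[
    \reg(\FF)=\inf_{\text{strategies}}\ \sup_{F\in\FF}\ \EE_F\sum_{i=1}^n\Delta(X_i).
\]

This is the continuum-armed bandit problem. For an isotropic H\"older class of smoothness $\beta$ the regret is of order $n^{(\gamma+1)/(2\gamma+1)}$ up to logarithms, where $\gamma=\beta/d$; see \citet{Kleinberg04} and \citet{BMSS11} for $\beta\le1$, and \citet{LWS21} for $\beta>1$. This is $n$ times the rate of estimation. For an anisotropic class with known axes, the role of $\gamma$ is played by the effective smoothness, $\gamma^{-1}=\sum_k\beta_k^{-1}$.

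Unknown axes have been studied mainly in estimation. \citet{GL08} select among kernels with different orientations, and \citet{LS14} show that an unknown index vector adds a logarithm to the pointwise rate. \citet{Serdyukova26}, our starting point, proves that a logarithm is lost even without dimension reduction, whenever the function is anisotropic in an unknown frame. The reason is that polynomially many frames must be searched. In a sequential experiment the search is paid for in regret, and the points that best reveal the frame need not be good ones. It is therefore not clear that the price stays small.

Polynomial prices are known in related bandit problems. One cannot adapt to unknown smoothness without one \citep{LC18,Hadiji19}. That result compares classes with different rates, whereas all rotations of one class have the same rate. In high-dimensional sparse linear bandits, informative but costly actions raise the regret to $n^{2/3}$ \citep{HLW20}, and our lower bound uses the same kind of trade-off. For multi-index rewards, \citet{TSG16} estimate the subspace in a preliminary phase. To our knowledge, the minimax regret for anisotropic H\"older functions in an unknown frame has not been determined.

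We determine its exponent when one direction has smoothness $\alpha$ and the other $d-1$ have smoothness $\beta\ge\alpha$. In the plane this covers every anisotropic H\"older class. Theorem~\ref{th:lower} is a lower bound, and Theorem~\ref{th:upper} matches it up to $n^{o(1)}$. For $\alpha<\beta$, the unknown orientation changes the exponent exactly when
\begin{equation}\label{eq:threshold}
    d\ge4\qquad\text{and}\qquad\beta>\max\Big\{6,\ 4+\frac{8}{d-3}\Big\}.
\end{equation}
The critical smoothness is thus $12$, $8$ and $20/3$ in dimensions $4$, $5$ and $6$, and it is $6$ in all higher dimensions. It does not depend on $\alpha$: above it, an arbitrarily weak anisotropy has a polynomial price. Proposition~\ref{prop:bench} gives the benchmark with a known frame, and shows that the polynomial price disappears if only the final recommendation counts.

The statements are in Section~\ref{sec:results} and the proofs in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} describes what remains open.

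%% =====================================================================
\section{Setting and results}\label{sec:results}
%% =====================================================================

\paragraph{Smoothness classes.} We use the H\"older classes of \citet{Serdyukova26}. Write $\fl{b}$ for the greatest integer less than $b$, and put $K=[-1,1]^d$.

\begin{definition}\label{def:holder}
For $\bbeta\in(0,\infty)^d$ and $L>0$, the class $\HH_d(\bbeta,L)$ consists of the functions $f:\RR^d\to\RR$ such that, for each $k$, the pure derivatives $\partial_k^lf$, $0\le l\le\fl{\beta_k}$, are continuous and bounded by $L$, and
\[
    \big|\partial_k^{\fl{\beta_k}}f(z+te_k)-\partial_k^{\fl{\beta_k}}f(z)\big|\le L|t|^{\beta_k-\fl{\beta_k}},\qquad z\in\RR^d,\ t\in\RR.
\]
\end{definition}

Throughout, $d\ge2$, $L>0$, $0<\alpha\le\beta<\infty$ and
\[
    \bbeta=(\alpha,\beta,\ldots,\beta),\qquad\frac1\gamma=\frac1\alpha+\frac{d-1}{\beta}.
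\]

\begin{definition}\label{def:class}
For an orthogonal $d\times d$ matrix $\Theta$, let $\FF_\Theta$ be the set of functions $F(x)=f(\Theta x)$, $f\in\HH_d(\bbeta,L)$, that attain their supremum over $\RR^d$ at some point of $K$. Let $\FF=\bigcup_\Theta\FF_\Theta$.
\end{definition}

The first row $\theta$ of $\Theta$ is the rough direction. Strategies may depend on $n$, $\bbeta$, $L$ and the noise variance. They may sample outside $K$, so the boundary of $K$ plays no role.

\paragraph{Assumptions.} The errors in \eqref{eq:model} are i.i.d.\ and independent of the randomization of the strategy. The first assumption is used for lower bounds and the second for upper bounds.

\begin{assumption}\label{ass:KL}
The errors have a positive density $p$, and there are $q,B>0$ such that $\int p(y)\ln\{p(y)/p(y+v)\}\,\dd y\le Bv^2$ for $|v|\le q$.
\end{assumption}

\begin{assumption}\label{ass:var}
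The errors have mean zero and finite variance.
\end{assumption}

Centred Gaussian noise satisfies both. By Jensen's inequality, Assumption~\ref{ass:KL} follows from the noise condition of \citet{Serdyukova26}.

\paragraph{Results.} If $d\le3$ or $\beta\le4$, set $\varpi=0$. Otherwise set
\begin{equation}\label{eq:price}
    \nu=(\beta-4)\min\Big\{1,\frac{d-3}{4}\Big\},\qquad
    u_0=\frac{d-3}{2\nu+d-3}\Big(\frac1\alpha-\frac1\beta\Big),\qquad
    \varpi=(\nu-2)_+\min\Big\{\frac1\beta,u_0\Big\}.
\end{equation}
In all cases let $\kappa=\gamma^{-1}+\varpi$.

\begin{theorem}[Lower bound]\label{th:lower}
Under Assumption~\ref{ass:KL} there is $c>0$, not depending on $n$, such that
\[
    \reg(\FF)\ \ge\ c\,n^{(\kappa+1)/(\kappa+2)}
\]
for all sufficiently large $n$.
\end{theorem}

\begin{theorem}[Upper bound]\label{th:upper}
Under Assumption~\ref{ass:var}, for every $\epsilon>0$ and all sufficiently large $n$,
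\[
    \reg(\FF)\ \le\ n^{(\kappa+1)/(\kappa+2)+\epsilon}.
\]
\end{theorem}

\begin{proposition}[Two benchmarks]\label{prop:bench}
Suppose that Assumptions~\ref{ass:KL} and~\ref{ass:var} hold.
\begin{itemize}
\item[(i)] For every $\Theta$, $\ \reg(\FF_\Theta)=n^{(\gamma+1)/(2\gamma+1)+o(1)}$.
\item[(ii)] Let the strategy recomm a point $\hat x$ after the $n$ observations. The minimax value of $\EE_F\Delta(\hat x)$ is $n^{-\gamma/(2\gamma+1)+o(1)}$, both over $\FF_\Theta$ and over $\FF$.
\end{itemize}
\end{proposition}

The exponent in (i) is that of the theorems with $\varpi$ replaced by $0$. Under both assumptions, $\reg(\FF)/\reg(\FF_\Theta)$ therefore grows as a power of $n$ if and only if $\varpi>0$. By \eqref{eq:price}, this means that $\alpha<\beta$ and \eqref{eq:threshold} holds.

\begin{remark}
If $\alpha\le2$, the minimum in the definition of $\varpi$ equals $1/\beta$, and
\[
    \kappa=\frac1\alpha+\max\Big\{\frac{d-1}{\beta},\ \min\Big(\frac{d-3}{4},\ 1+\frac{d-7}{\beta}\Big)\Big\}.
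\]
For $\alpha=1$, $d=7$ and any $\beta\ge6$, the regret is $n^{3/4+o(1)}$. Additional smoothness brings no improvement of the exponent, although with a known frame the exponent decreases to $2/3$ as $\beta\to\infty$.
\end{remark}

\begin{remark}[Mechanism]\label{rem:mechanism}
Consider a function equal to $-(|x|^2-1)^2$ near the unit sphere. It is smooth in every frame. Add a bump of height $A$, thickness $h=A^{1/\alpha}$ and radius $\ell=A^{1/\beta}$, tangent to the sphere at an unknown point. An observation at distance $\xi\in[h,\ell^2]$ outside the sphere costs about $A+\xi^2$, and meets a fraction of order $h\xi^{(d-3)/2}$ of the possible bumps. For $d\ge4$, the informative points are therefore the costly ones. For $d>7$, the information grows faster with $\xi$ than the cost, which explains the minimum in $\nu$. When $u_0<1/\beta$, a lattice of small spheres is harder than one large sphere. Theorem~\ref{th:upper} shows that no other geometry gives a larger exponent.
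\end{remark}

%% =====================================================================
\section{Proofs}\label{sec:proofs}
%% =====================================================================

In all proofs $n$ is large, $A$ is a target accuracy of the order of a negative power of $n$, and
\[
    h=A^{1/\alpha}\le\ell=A^{1/\beta},\qquad\text{so that}\qquad h\ell^{d-1}=A^{1/\gamma}.
\]
The symbols $C$, $O(\cdot)$, $\lesssim$, $\asymp$ and the word ``bounded'' refer to constants that do not depend on $n$, $A$ or $F$.

\subsection{A general lower bound}

The following lemma is a version of the usual change of measure argument for bandits.

\begin{lemma}\label{lem:lower}
Let Assumption~\ref{ass:KL} hold and $0<a\le q$. Suppose that a class $\GG$ contains a function $F_0$ and functions $F_\omega$, indexed by a probability space with measure $\mu$, such that
\[
    \max F_0=0,\qquad\max F_\omega=a,\qquad0\le F_\omega-F_0\le a\mathbf 1_{T_\omega}
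\]
for some sets $T_\omega$. Suppose also that, for some $N\ge16\max\{1,Bna^2\}$,
\begin{equation}\label{eq:hit}
    \mu\{\omega:x\in T_\omega\}\le N^{-1}\big(1+|F_0(x)|/a\big),\qquad x\in\RR^d.
\end{equation}
Then $\reg(\GG)\ge na/4$.
\end{lemma}

\begin{proof}
We may assume that the strategy has regret at most $na$ under $F_0$. Let $n_\omega$ be the number of design points in $T_\omega$. By \eqref{eq:hit}, $\int\EE_{F_0}n_\omega\,\dd\mu\le2n/N$, so $\EE_{F_0}n_\omega\le2n/N$ for some $\omega$. Hence $\PP_{F_0}(n_\omega>n/2)\le1/4$. By the chain rule, the Kullback--Leibler divergence of $\PP_{F_0}$ from $\PP_{F_\omega}$ is at most $Ba^2\EE_{F_0}n_\omega\le1/8$. Pinsker's inequality then gives $\PP_{F_\omega}(n_\omega\le n/2)\ge1/2$. Under $F_\omega$, every point outside $T_\omega$ costs at least $a$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Take $w\in C^\infty(\RR)$ supported in $(-1,1)$, with $0\le w\le w(0)=1$. For $x_0\in\RR^d$ and a unit vector $\theta$, let $\pi_\theta$ be the projection onto $\theta^\perp$, and define
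\[
    b_{x_0,\theta}(x)=a\,w\Big(\frac{\theta^\T(x-x_0)}{h}\Big)\,w\Big(\frac{|\pi_\theta(x-x_0)|^2}{\ell^2}\Big),\qquad a=c_1A.
\]
Since $Ah^{-\alpha}=A\ell^{-\beta}=1$, for small $c_1$ this function belongs to $\HH_d(\bbeta,L/2)$ in any frame with first vector $\theta$. We shall verify \eqref{eq:hit} with $N\gtrsim A^{-\kappa}$, the sets $T_\omega$ being supports of such bumps. Lemma~\ref{lem:lower} with $A=c_0n^{-1/(\kappa+2)}$ and $c_0$ small then proves the theorem.

\medskip\noindent\emph{Case $\varpi=0$.} Take $F_0\equiv0$, fix $\theta$, and choose uniformly among $N\asymp(h\ell^{d-1})^{-1}$ bumps with centres in $K$ and disjoint supports. For all values of the parameters, the same construction gives
\begin{equation}\label{eq:known}
    \reg(\FF_\Theta)\gtrsim n^{(\gamma+1)/(2\gamma+1)}.
\end{equation}

\noindent\emph{Case $\varpi>0$.} Put $u=\min\{1/\beta,u_0\}>0$ and $R=\ell A^{-u}/4$. Then $R\le1/4$ and $\ell/R\to0$. Let $g\ge0$ be a smooth $4\ZZ^d$-periodic function equal to $(|z|^2-1)^2$ for $|z|\le3/2$, and set
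\[
    F_0(x)=-c_2R^\beta g(x/R).
\]
For small $c_2$, this function lies in $\HH_d(\bbeta,L/2)$ in every frame. Let $\omega=(z,\theta)$ be uniform on the product of $4R\ZZ^d\cap\frac12K$ and the unit sphere, and let $F_\omega=F_0+b_{z+R\theta,\theta}$. Then $F_\omega\in\FF$, with maximum $a$ at $z+R\theta$.

There are $\asymp R^{-d}$ possible centres $z$, and a given $x$ can belong to $T_\omega$ for at most one of them. For that centre write $|x-z|=R+\xi$; necessarily $-h\le\xi\le h+\ell^2/R$. The variable $v=\theta^\T(x-z)/|x-z|$ has density proportional to $(1-v^2)^{(d-3)/2}$. If $x\in T_\omega$, then $|(R+\xi)v-R|\le h$. This confines $v$ to an interval of length $O(h/R)$, on which $1-v\lesssim(h+\xi_+)/R$. Thus
\begin{equation}\label{eq:band}
    \mu\{x\in T_\omega\}\lesssim hR^{d-1}\Big(\frac{h+\xi_+}{R}\Big)^{(d-3)/2}.
\end{equation}

If $\xi\le2h$, the right-hand side is at most a multiple of
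\[
    h\ell^{d-1}(R/\ell)^{(d+1)/2}(h/\ell)^{(d-3)/2}\lesssim h\ell^{d-1}A^{(\nu-2)u}=A^\kappa,
\]
because $(h/\ell)^{(d-3)/2}=A^{(2\nu+d-3)u_0/2}$ and $u\le u_0$.

If $\xi>2h$, write $\xi=t\ell^2/R$, so that $t\le2$. Let $e=\min\{1,(d-3)/4\}$. We have $|F_0(x)|/a\gtrsim(R/\ell)^{\beta-4}t^2$, and $1+y\ge y^e$ for $y\ge0$. Hence
\[
    1+|F_0(x)|/a\gtrsim(R/\ell)^\nu t^{2e}\gtrsim(R/\ell)^\nu t^{(d-3)/2}.
\]
The right-hand side of \eqref{eq:band} is of order $h\ell^{d-1}(R/\ell)^2t^{(d-3)/2}$. Since $h\ell^{d-1}(R/\ell)^{2-\nu}\asymp A^\kappa$, condition \eqref{eq:hit} holds with $N\gtrsim A^{-\kappa}$.\qed

\subsection{Charts}\label{sec:charts}

The strategy keeps a list of polynomial images of a cube, one of which contains an almost optimal point. It alternates between fitting $F$ more accurately on them (Lemma~\ref{lem:slice}) and shrinking them to where the fit is large (Lemma~\ref{lem:zoom}). The difficulty is that a hyperplane orthogonal to $\theta$ may be almost tangent to such an image, and then meets very little of it. The strategy must provide for every possible degree of tangency without knowing $\theta$. The idea of iterating semialgebraic parametrizations is taken from the work of \citet{Yomdin87} on volume growth.

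\paragraph{Scales.} Fix an integer $J\ge2$, the number of rounds, and set
\[
    \rho=A^{1/J},\qquad\tau=\rho^{1/J},\qquad\eta_j=\rho^j,\qquad\us(r)=h\max\{1,r/\ell\}.
\]
Fix also an integer $m\ge2$, independent of $n$, with $\tau^m\le hA$. From now on, constants and bounds on degrees may depend on $J$. They may increase from one step of the strategy to the next, which is harmless because there are $O(J)$ steps. Constants in thresholds are chosen in turn, each large enough for the bounds that precede it. In contrast, $c_d$ denotes exponents that depend on $d$ alone.

\paragraph{Tools.} We use four facts.

\smallskip\noindent\emph{(T1)} On a box with sides $h',\ell',\ldots,\ell'$ along the rows of $\Theta$, a function $F\in\FF_\Theta$ is within $O(h'^\alpha+\ell'^\beta)$ of a polynomial of degree at most $d\beta$. To see this, let $I_k$ be interpolation of degree $\fl{\beta_k}$ at equispaced nodes in the $k$th variable. These operators are bounded in the sup-norm, and $1-I_1\cdots I_d=\sum_kI_1\cdots I_{k-1}(1-I_k)$. We also have $|F(x)-F(x')|\lesssim|x-x'|^{\min(\alpha,1)}$.

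\smallskip\noindent\emph{(T2)} For polynomials of bounded degree, the sup-norm on a ball or cube of fixed size controls all derivatives on any fixed bounded set. Consequently the sup-norm on a cube is at most twice the maximum over any net whose mesh is a small enough constant.

\smallskip\noindent\emph{(T3)} If $g\ge0$ has bounded $C^2$ norm on a ball of fixed radius about $z$, then $|\nabla g(z)|^2\lesssim g(z)$, and $g(z+v)\lesssim g(z)+|v|^2$ on that ball. This is the inequality of \citet{Glaeser63}.

\smallskip\noindent\emph{(T4)} Let $X\subset[-1,1]^{k'}$ be a semialgebraic set of dimension at most $k$, described by a bounded number of polynomials of bounded degree. The Yomdin--Gromov lemma states that $X$ is covered by the images of a bounded number of maps $(0,1)^k\to X$ with bounded $C^{m+2}$ norms. The bounds do not depend on the coefficients of the polynomials \citep{Gromov87,PW06,Burguet08}. We extend these maps to the closed cube and substitute $(1+\sin w_i)/2$ for each variable. This gives maps from $\RR^k$ to the closure of $X$, with bounded $C^{m+1}$ norms, such that the images of $[-2,2]^k$ cover $X$.

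\begin{definition}\label{def:chart}
A \emph{chart} consists of polynomial maps $\psi:\RR^d\to\RR^d$ and $P:\RR^d\to\RR$ of bounded degree, and of labels $r,s,R,\lambda\in(0,1]$ with $s\ge\us(r)$. It is \emph{flat} if $s=\us(r)$. It is \emph{$\eta$-good} for $F\in\FF_\Theta$ if
\begin{itemize}
\item[(G1)] $|F\circ\psi-P|\lesssim\eta$ and $\Delta\circ\psi\lesssim\lambda$ on $K$;
\item[(G2)] $\|D\psi\|\lesssim r$ and $|\nabla(\theta^\T\psi)|\lesssim s$ on $K$;
\item[(G3)] there is $z^*\in\frac12K$ with $\Delta(\psi(z^*))\lesssim A$ and, unless the chart is flat, $|\nabla(\theta^\T\psi)(z^*)|\gtrsim s$.
\end{itemize}
\end{definition}

Thus $r$ bounds the diameter of a good chart, $s$ its extent in the rough direction, and $\lambda$ the cost of an observation in it. The label $R$ is used only for bookkeeping. The strategy does not know which charts are good.

For $0<t\le1$, the \emph{$t$-subdivision} of a chart consists of the $O(t^{-d})$ compositions of $(\psi,P)$ with $z\mapsto z_0+tz/2$, where $z_0$ runs through a $t/4$-net of $\frac12K$. These maps send $K$ into $K$, and one of them sends a point of $\frac12K$ to $z^*$.

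\subsection{Improving the fit}

\begin{lemma}\label{lem:slice}
Consider a chart with $r\le(\rho\eta)^{1/\beta}$, where $A\le\rho\eta\le1$. There is a randomized procedure that requests the values of $F$, to accuracy $\rho\eta$, at $O(\rho^{-1}\tau^{-c_d}s/h)$ points of $\psi(K)$. It returns charts with the same $r,R,\lambda$ and with labels $s'\le s$ such that
\[
    \sum s'\lesssim\tau^{-c_d}s.
\]
If the given chart is $\eta$-good then, outside an event of probability $1/n$, either some request is not answered accurately or one of the returned charts is $\rho\eta$-good.
\end{lemma}

\begin{proof}
We describe the procedure for any chart and analyse it for a good one. It returns nothing if a request is refused. We have
\[
    \us(r)\le A^{1/\alpha-1/\beta}(\rho\eta)^{1/\beta}\le(\rho\eta)^{1/\alpha}.
\]
By (G1), (G2) and (T1), the function $G=(F\circ\psi-P)/\eta$ is bounded on $K$ and has the following property:
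\begin{equation}\label{eq:star}
    \parbox{0.84\textwidth}{on any subset of $K$ where $\theta^\T\psi$ varies by $O(\us(r))$, the function $G$ is within $O(\rho)$ of a polynomial of bounded degree.}
\end{equation}
Requests give values of $G$ to accuracy $\rho$.

If $\tau^2s\le\us(r)$, take the $\tau^2$-subdivision, with $s'=\us(r)$. Property \eqref{eq:star} applies to each piece, and interpolation on a fixed grid gives a polynomial $\hat G$ within $O(\rho)$ of $G$. Replacing $P$ by $P+\eta\hat G$ finishes this case. From now on,
\[
    \delta=\frac{\us(r)}{\tau s}\in[h,\tau).
\]
In particular, the chart is not flat.

\medskip\noindent\emph{(a) Level sets as graphs.} Let $z_0$ run through a $\tau/2$-net of $\frac12K$. Let $U$ run through $O(\tau^{1-d})$ orthogonal matrices whose first columns form a $\tau$-net of the sphere. The rest of the procedure is carried out for every pair $(z_0,U)$, after composing $\psi$, $P$ and $G$ with $z\mapsto z_0+\tau Uz$. This map sends $3K$ into $K$. We keep the same names for the composed functions, and write $z=(z_1,y)$ and $K'=[-1,1]^{d-1}$.

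By (G2), (G3) and (T2), for one pair the new point $z^*$ lies in $\frac12K$, and $\phi=\theta^\T\psi/(\tau s)$ satisfies
\[
    \nabla\phi=\varkappa e_1+O(\tau)\quad\text{on }3K,\qquad\varkappa\asymp1.
\]
We analyse this pair. Solve $\phi(z_1,y)=\phi(u,0)$ for $z_1$. By the implicit function theorem, applied before the dilation by $\tau$, the derivatives of order $k$ of the solution are $O(\tau^{k-1})$. The solution equals $u$ at $y=0$, and its $y$-gradient is $O(\tau)$.

Let $\mathcal G$ be the set of polynomials $\Gamma(u,y)$ of degree at most $m$ such that $\Gamma(u,0)=u$, and the coefficients of $\Gamma-u$ are multiples of $\tau^m$ of size at most $C\tau$. Then $\ln|\mathcal G|\lesssim\ln n$. Write $\bar\Gamma(u,y)=(\Gamma(u,y),y)$. This map is injective on $[-2,2]\times K'$, with Jacobian $1+O(\tau)$. Rounding the Taylor polynomial of the solution gives $\Gamma_*\in\mathcal G$ with
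\begin{equation}\label{eq:leaf}
    \phi(\bar\Gamma_*(u,y))=\phi(u,0)+O(\delta)\qquad\text{on }[-2,2]\times K'.
\end{equation}
By \eqref{eq:star}, there is a bounded $k_0$ such that, for every interval $I\subset[-2,2]$ of length $O(\delta)$,
\begin{equation}\label{eq:poly}
    G\circ\bar\Gamma_*\ \text{ is within $O(\rho)$ of a polynomial of degree at most $k_0$ on }I\times K'.
\end{equation}

\noindent\emph{(b) Testing all candidates on the same points.} Split $[-2,2]$ into intervals $I$ with lengths in $[\delta/2,\delta]$. Request $G$ at $\lceil C(\delta\rho)^{-1}\ln n\rceil$ independent uniform points of $3K$. For each $\Gamma\in\mathcal G$, define $f_\Gamma$ on each box $I\times K'$ as follows. Among the polynomials of degree at most $k_0$ that are bounded by $C$ on the box, take one that minimizes the largest deviation from the observed values of $G\circ\bar\Gamma$ there.

Cut each box into a large fixed number of congruent parts. The image of each part under $\bar\Gamma_*$ has measure $\gtrsim\delta$. With probability at least $1-1/(2n)$, all these images contain a sample point. In that case \eqref{eq:poly} and (T2) give $|G\circ\bar\Gamma_*-f_{\Gamma_*}|\lesssim\rho$ everywhere.

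Now draw a second sample of the same size. Say that $\Gamma$ \emph{survives} if $f_\Gamma\circ\bar\Gamma^{-1}$ is within $C\rho$ of the observed value at every new point in its domain. Then $\Gamma_*$ survives. The fits were fixed before the second sample was drawn. A union bound over $\mathcal G$ therefore shows that, with probability at least $1-1/(2n)$, every survivor satisfies
\begin{equation}\label{eq:exc}
    |G-f_\Gamma\circ\bar\Gamma^{-1}|\lesssim\rho\quad\text{on its domain, outside a set of measure at most }\delta\rho.
\end{equation}

\noindent\emph{(c) Slices.} If there is no survivor, the pair $(z_0,U)$ returns nothing. Otherwise choose a survivor $\Gamma_0$ and put
\[
    H(u)=\delta+\max_{\text{survivors }\Gamma,\Gamma'}\ \max_{y\in K'}|\Gamma(u,y)-\Gamma'(u,y)|\lesssim\tau.
\]
Let $u_1=-1$, $\delta_i=H(u_i)$ and $u_{i+1}=u_i+\delta_i/2$, for as long as $u_i\le1$. Then $\sum_i\delta_i\le5$. The $i$th \emph{slice} is the composition of $(\psi,P)$ with
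\[
    (t,y)\mapsto\bar\Gamma_0(u_i+\delta_it,y),\qquad(t,y)\in K.
\]
For one slice, the preimage of $z^*$ lies in $\frac12K$.

For two survivors, define $V=V_{\Gamma,\Gamma'}(t,y)$ by $\Gamma'(u_i+\delta_iV,y)=\Gamma(u_i+\delta_it,y)$. The polynomial $\{\Gamma(u_i+\delta_it,y)-\Gamma(u_i,y)\}/\delta_i$ differs from $t$ by $O(\tau)$ in every coefficient, and the same holds for $\Gamma'$. Hence, for $|t|\le4$ and $y\in K'$,
\begin{equation}\label{eq:V}
    V(t,y)=t+E(y)+O(\tau),\qquad E(y)=\frac{\Gamma(u_i,y)-\Gamma'(u_i,y)}{\delta_i},
\end{equation}
where the remainder is $O(\tau)$ together with its derivatives of any fixed order. Note that $|E|\le1$ and $E(0)=0$.

\medskip\noindent\emph{(d) Smoothness on a slice.} We claim that, on $[-3,3]\times K'$, the function
\[
    g(t,y)=G(\bar\Gamma_*(u_i+\delta_it,y))
\]
is within $O(\rho)$ of a function with bounded $C^J$ norm. If $\delta_i\le2\delta$, this follows from \eqref{eq:poly} and (T2).

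Suppose that $\delta_i>2\delta$. By the triangle inequality, there is a survivor $\Gamma'$ such that $\max_{K'}|E|\ge1/4$ for $V=V_{\Gamma_*,\Gamma'}$. Since $E(0)=0$, (T2) and \eqref{eq:V} give a ball $\mathcal B\subset K'$ of radius $\asymp1$ on which one $y$-derivative of $V$, say the first, is bounded away from zero.

Choose a smooth kernel $k(y,w)$, compactly supported in $w\in\mathcal B$ and with bounded derivatives, such that $\int k(y,w)Q(w)\,\dd w=Q(y)$ for all polynomials $Q$ of degree at most $k_0$. One such kernel is $b(w)\sum_lQ_l(y)Q_l(w)$, where $b\ge0$ is a bump in $\mathcal B$ and $(Q_l)$ is an orthonormal basis of these polynomials in $L_2(b)$. Similarly, let $k_1$ be a bounded kernel on $[-1,1]$ that reproduces the value at $0$ of univariate polynomials of degree at most $k_0$. Put $e=\delta/\delta_i$, $\tilde f(t',w)=f_{\Gamma'}(u_i+\delta_it',w)$ and
\[
    \Psi(t,y)=\int k(y,w)\,\tilde f(V(t,w),w)\,\dd w.
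\]
Then
\[
    g(t,y)=\iint k_1(v)k(y,w)g(t+ev,w)\,\dd v\,\dd w+O(\rho)=\int k_1(v)\Psi(t+ev,y)\,\dd v+O(\rho).
\]
The first equality follows from \eqref{eq:poly}. The second follows from \eqref{eq:exc}: the exceptional set has measure $O(\rho)$ in the variables $(v,w)$, and $g$ and $\tilde f$ are bounded.

In the integral defining $\Psi$, replace the variable $w_1$ by $t'=V(t,w)$. Then $w_1$ is a smooth function of $(t,t',w_2,\ldots,w_{d-1})$ with bounded derivatives. For fixed $t'$, the function $\tilde f(t',\cdot)$ is a bounded polynomial. Differentiation in $t$ or $y$ no longer acts on the first argument of $\tilde f$, so $\Psi$ has bounded $C^J$ norm. This proves the claim.

\medskip\noindent\emph{(e) Output.} In the coordinates of a slice, $G$ equals $g(V_{\Gamma_0,\Gamma_*}(t,y),y)$. By (d) and \eqref{eq:V}, it is within $O(\rho)$ of a function with bounded $C^J$ norm. Take the $\tau$-subdivision of every slice. Since $\tau^J=\rho$, interpolation on a fixed grid gives on each piece a polynomial $\hat G$ within $O(\rho)$ of $G$. Return the pieces, with $P$ replaced by $P+\eta\hat G$ and with
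\[
    s'=\max\{\tau^2\delta_is,\ \us(r)\}.
\]
On a slice, $\phi$ varies by $O(\delta_i)$, by \eqref{eq:leaf} and \eqref{eq:V}. Its gradient is therefore $O(\delta_i)$, by (T2), and its $t$-derivative is $\asymp\delta_i$. So the piece containing $z^*$ in its middle half is $\rho\eta$-good.

Finally, there are $O(\tau^{1-2d})$ pairs $(z_0,U)$, at most $5/\delta$ slices for each pair, and $O(\tau^{-d})$ pieces for each slice. Together with $\sum_i\delta_i\le5$, this gives the stated counts, whether or not the chart is good.
\end{proof}

\subsection{Shrinking a chart}

\begin{lemma}\label{lem:zoom}
Consider a chart with $\rho\lambda\ge A$. Without observations, one can construct $O(\ln n)$ numbers $\sigma\in[\rho^{1/4},1]$ and, for each of them, $O(\tau^{-d}\sigma^{1-d})$ charts with labels
\[
    r'=\sigma r,\qquad s'\le\sigma^2s,\qquad R'=R,\qquad\lambda'=\rho\lambda.
\]
If the given chart is $\rho\lambda$-good, so is one of the new charts.
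\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
    Q=\frac{\max_KP-P}{\lambda},\qquad S=\{z\in\tfrac12K:Q(z)\le C\rho\}.
\]
We repeat the following with each of the $d$ coordinates in the role of $z_1$. Consider the triples $(a,b,y)$ such that $[a-b,a+b]$ is a connected component of $\{z_1:(z_1,y)\in S\}$. By quantifier elimination they form a semialgebraic set of bounded complexity. Its fibres over $y$ are finite, so its dimension is at most $d-1$. For each map $w\mapsto(a(w),b(w),y(w))$, $w\in\RR^{d-1}$, supplied by (T4), define
\[
    \chi(t,w)=\big(a(w)+t\{b(w)+\sqrt\rho\},\ y(w)\big).
\]
The images of $[-1,1]\times[-2,2]^{d-1}$ under these maps cover $S$. Since $S$ is closed, $\chi(t,w)$ is within $\sqrt\rho$ of $S$ for all $|t|\le1$ and all $w$.

Let $\sigma_0=\max\{\sqrt{h/s},\ hr/(\ell s)\}\le1$. Then $\sigma^2s\ge\us(\sigma r)$ for $\sigma\ge\sigma_0$, with equality at $\sigma_0$. For a flat chart, $\sigma_0=1$. Put $\sigma_1=\max\{\rho^{1/4},\sigma_0\}$, and use the values $\sigma=2^k\sigma_1\le1$, $k=0,1,\ldots$

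For each $\sigma$, let $t_0$ run through a $\tau/2$-net of $[-1,1]$, and $w_0$ through a $\tau\sigma/2$-net of $[-2,2]^{d-1}$. Let $\tilde\chi$ be the Taylor polynomial of degree $m$ of
\begin{equation}\label{eq:child}
    (t,w)\mapsto\chi(t_0+\tau t,\ w_0+\tau\sigma w),\qquad(t,w)\in K.
\end{equation}
It is within $O(\tau^m)$ of this map in $C^1(K)$, and both maps send $K$ into $K$. The new charts are $(\psi\circ\tilde\chi,P\circ\tilde\chi)$, with
\[
    s'=\max\{\tau\sigma^2s,\ \us(\sigma r)\}.
\]
Their number and labels are as stated.

\medskip\noindent\emph{Property (G1).} Suppose that the given chart is $\rho\lambda$-good. Then $\max_KP=\max F+O(\rho\lambda)$. Hence on $K$ we have $0\le Q\lesssim1$ and $\Delta\circ\psi=\lambda Q+O(\rho\lambda)$. In particular, $z^*\in S$. By (T2) and (T3), $Q\circ\chi\lesssim\rho$ for $|t|\le1$. As $Q\circ\chi$ is a polynomial in $t$, the same bound holds for $|t|\le2$. Thus all new charts satisfy (G1).

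\medskip\noindent\emph{Properties (G2) and (G3).} Let $\phi=\theta^\T\psi/s$. Its derivatives are bounded on $K$. If the chart is not flat, choose the coordinate $z_1$ so that $|\partial_1\phi(z^*)|\gtrsim1$. Write $z^*=\chi(t^*,w^*)$ and define
\[
    \sigma^*=\max\Big\{\big(b(w^*)+\sqrt\rho\big)^{1/2},\ \big|\nabla_w(\phi\circ\chi)(t^*,w^*)\big|\Big\},\qquad\rho^{1/4}\le\sigma^*\lesssim1.
\]
Take the largest available $\sigma\le\max\{\sigma^*,\sigma_1\}$, so that $\sigma^*\lesssim\sigma$. Take a map \eqref{eq:child} for which $(t^*,w^*)$ corresponds to a point of $\frac12K$. This point is the new $z^*$. The Taylor approximation changes the value of $F$ there by $O(A)$, by (T1) and the choice of $m$.

Applying (T3) to $b\ge0$ gives $b+\sqrt\rho\lesssim\sigma^2$ and $|\nabla b|\lesssim\sigma$ for $|w-w^*|\le\sigma$. For such $w$ and for $|t|\le1+\tau$, it follows that
\[
    |\partial_t\chi|\lesssim\sigma^2,\qquad|\partial_t\nabla_w(\phi\circ\chi)|\lesssim\sigma,\qquad|\nabla_w(\phi\circ\chi)|\lesssim\sigma.
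\]
The last bound uses the value at $(t^*,w^*)$, the second bound, and the boundedness of the second $w$-derivatives. Consequently $\|D\tilde\chi\|\lesssim\tau\sigma$ and $|\nabla(\phi\circ\tilde\chi)|\lesssim\tau\sigma^2$ on $K$. This gives (G2).

If $\sigma=\sigma_0$, the new chart is flat and (G3) holds. Otherwise the given chart is not flat, and $\sigma\le\sigma^*$. The gradient of $\phi\circ\tilde\chi$ at the new $z^*$ then has norm at least a constant times
\[
    \tau\max\big\{b(w^*)+\sqrt\rho,\ \sigma|\nabla_w(\phi\circ\chi)(t^*,w^*)|\big\}-O(\tau^m)\gtrsim\tau\sigma^2,
\]
which again gives (G3).
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\paragraph{The strategy.} Let $A=n^{-1/(\kappa+2)}$. Start with the single chart
\[
    \psi(z)=2z,\qquad P=0,\qquad r=s=R=\lambda=1,
\]
which is $\eta_0$-good, and set $M_0=-L$. Call a chart \emph{frozen} if
\[
    d\ge8,\qquad\beta>4,\qquad r<\ell,\qquad R<\ell A^{-u_0}.
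\]
Round $j=0,\ldots,J-1$ has three steps.
\begin{itemize}
\item[1.] Replace each chart with $r>\eta_{j+1}^{1/\beta}$ by its $t$-subdivision, where $t=\eta_{j+1}^{1/\beta}/r$. Multiply $r$, $s$ and $R$ by $t$.
\item[2.] Replace each chart by the output of Lemma~\ref{lem:slice} with $\eta=\eta_j$. For each new chart, request $F$ to accuracy $\eta_{j+1}$ at the image of a maximizer of $P$ on $K$. Among these points, let $\hat x_{j+1}$ have the largest answer, and let $M_{j+1}$ be that answer minus $\eta_{j+1}$.
\item[3.] Replace each chart that is not frozen by the output of Lemma~\ref{lem:zoom}.
\end{itemize}
All remaining observations are taken at $\hat x_J$, or at $0$ if some round produced no answer. The strategy stops at time $n$ even if it has not completed its rounds.

Step~1 preserves $s\ge\us(r)$, flatness and the existence of a good chart, because the new $r$ is at least $\ell$. Once $r<\ell$, Step~1 no longer acts and $R$ stays fixed. Descendants of frozen charts are therefore frozen. A chart that is not frozen has $\lambda=\eta_j$ in Step~2 of round $j$. A frozen chart has $\lambda\ge\eta_j$ and $r\ge\rho^{1/4}\ell$.

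\paragraph{Answering a request.} We use the standard device of successive elimination \citep{EMM06}. By the median of means, $O(e^{-2}\ln n)$ observations at $x$ estimate $F(x)$ within $e\le1$, except with probability $n^{-2}$. For a request in round $j$ from a chart with label $\lambda$, form such estimates for $e=1,\frac12,\frac14,\ldots$ until $e\le\eta_{j+1}$. Refuse the request as soon as an estimate is below $M_j-e-C\lambda$.

At most $n$ estimates are formed, so all are accurate except with probability $1/n$. Suppose that they are, and that $0\le\max F-M_j\lesssim\eta_j$. By (G1), no request from a good chart is refused. For any chart, passing stage $e$ implies $\Delta(x)\lesssim e+\lambda$. The regret of one request is therefore at most a multiple of
\begin{equation}\label{eq:request}
    \sum_e(e+\lambda)e^{-2}\ln n\lesssim\lambda\eta_{j+1}^{-2}\ln n.
\end{equation}

We now apply Lemmas~\ref{lem:slice} and~\ref{lem:zoom} to one good chart in each round, conditionally on the past. By induction, outside an event of probability $(J+1)/n$, each round $j$ that is reached starts with an $\eta_j$-good chart and with $0\le\max F-M_j\lesssim\eta_j$. Indeed, the point proposed in Step~2 by an $\eta_{j+1}$-good chart has $\Delta\lesssim\eta_{j+1}$. In particular, $\Delta(\hat x_J)\lesssim A$. The exceptional event contributes $O(1)$ to the regret, and the observations at $\hat x_J$ contribute $O(nA)=O(A^{-1-\kappa})$.

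\paragraph{Invariants.} Give each chart the weight $sr^{d-3}R^2$. Step~1 multiplies the total weight by $O(1)$, and Step~2 by $O(\tau^{-c_d})$. Step~3 multiplies it by $O(\tau^{-d}\ln n)$, since $\sigma^{1-d}\sigma^2\sigma^{d-3}=1$. As $\tau^J=\rho$, at all times
\begin{equation}\label{eq:weight}
    \sum_{\text{charts}}sr^{d-3}R^2\lesssim\rho^{-c_d}.
\end{equation}
Each step also preserves
\begin{equation}\label{eq:inv1}
    \max\{r,\ell\}\le R\le1,\qquad h\le s\le r^2/R.
\end{equation}
If $\beta>4$, we have in addition $\rho\lambda\le R^{\beta-4}r^4$. This holds initially. When Step~1 acts, it gives $\rho\lambda=r^\beta\le R^{\beta-4}r^4$. Step~3 multiplies the left side by $\rho$ and the right side by $\sigma^4\ge\rho$. Since $A=\ell^\beta$, the inequality can be written as
\begin{equation}\label{eq:inv2}
    \frac{\lambda}{A}\Big(\frac{\ell}{r}\Big)^4\le\rho^{-1}\Big(\frac R\ell\Big)^{\beta-4}.
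\end{equation}

\paragraph{The cost of a round.} Consider a chart entering Step~2 of round $j$, and put
\[
    W=(\ell/R)^2(\ell/r)^{d-3}.
\]
By Lemma~\ref{lem:slice} and $s'\ge h$, the chart has $O(\tau^{-c_d}s/h)$ children. By \eqref{eq:request}, its requests and those of its children in this step cost at most a multiple of
\[
    \rho^{-c_d}\,\frac sh\,\frac{\lambda}{\eta_j^2}=\rho^{-c_d}A^{-1-1/\gamma}\cdot sr^{d-3}R^2\cdot\frac{W\lambda A}{\eta_j^2}.
\]
We claim that
\begin{equation}\label{eq:goal}
    W\lambda A/\eta_j^2\le\rho^{-c_d}A^{-\varpi}.
\end{equation}
The left side is at most $W$ if the chart is not frozen, and at most $W\lambda/A$ if it is.

\medskip\noindent\emph{Case $r\ge\ell$ or $d\le3$.} The chart is not frozen, and $W\le1$ by \eqref{eq:inv1}. This case covers all charts when $\beta\le4$. Indeed, Step~3 then multiplies $r$ by at least $\rho^{1/4}\ge\rho^{1/\beta}$, so $r=\eta_{j+1}^{1/\beta}\ge\ell$ in every Step~2.

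\medskip
In the remaining cases $d\ge4$, $\beta>4$ and $r<\ell$. Write $R/\ell=A^{-u}$, where $0\le u\le1/\beta$.

\medskip\noindent\emph{Case $u\ge u_0$.} The chart is not frozen, and $\varpi=(\nu-2)_+u_0$. By \eqref{eq:inv1}, $r^2\ge hR$. Hence
\[
    W\le(\ell/R)^{(d+1)/2}(\ell/h)^{(d-3)/2}\le A^{(d+1)u_0/2-(2\nu+d-3)u_0/2}=A^{-(\nu-2)u_0}\le A^{-\varpi}.
\]

\noindent\emph{Case $u<u_0$.} Here $(R/\ell)^{\nu-2}\le A^{-\varpi}$. If $d\le7$, the chart is not frozen, and \eqref{eq:inv2} with $\lambda\ge A$ gives
\[
    W\le\rho^{-1}(R/\ell)^{(d-3)(\beta-4)/4-2}=\rho^{-1}(R/\ell)^{\nu-2}.
\]
If $d\ge8$, the chart is frozen and $\nu=\beta-4$. From \eqref{eq:inv2} and $r\ge\rho^{1/4}\ell$ we get
\[
    W\lambda/A\le\rho^{-1}(\ell/r)^{d-7}(R/\ell)^{\beta-6}\le\rho^{-(d-3)/4}(R/\ell)^{\nu-2}.
\]

\noindent\emph{Conclusion.} This proves \eqref{eq:goal}. Summing over charts by \eqref{eq:weight}, and then over the $J$ rounds, we obtain
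\[
    \reg(\FF)\lesssim\rho^{-c_d}A^{-1-\kappa}\le n^{(\kappa+1)/(\kappa+2)+c_d/J}.
\]
Since $c_d$ does not depend on $J$, it suffices to take $J>c_d/\epsilon$.\qed

\subsection{Proof of Proposition~\ref{prop:bench}}

(i) The lower bound is \eqref{eq:known}. For the upper bound, take $A=n^{-\gamma/(2\gamma+1)}$. Start the strategy from $O(A^{-1/\gamma})$ affine charts onto boxes with sides $h,\ell,\ldots,\ell$ along the rows of $\Theta$, whose middle halves cover $K$. Give them $P=0$, $r=R=\ell$, $s=h$ and $\lambda=1$. One of them is $\eta_0$-good, and their total weight is $O(1)$. They and their descendants are flat, so Lemma~\ref{lem:zoom} uses only $\sigma=1$. Hence $W=1$ throughout, no chart is frozen, and the regret is $O(nA+\rho^{-c_d}A^{-1-1/\gamma})$.

(ii) For the upper bound over $\FF$, run the strategy of Theorem~\ref{th:upper} without Step~3, with $A=n^{-\gamma/(2\gamma+1)+\epsilon}$ for a small $\epsilon>0$. Then $r=R\ge\ell$ throughout. By \eqref{eq:weight}, the $J$ rounds use $O(\rho^{-c_d}A^{-2-1/\gamma})$ observations, which is less than $n$ if $J$ is large. Thus $\EE_F\Delta(\hat x_J)\lesssim A$.

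For the lower bound over $\FF_\Theta$, use the $N$ disjoint bumps that gave \eqref{eq:known}. One of them satisfies $\EE_{F_0}n_\omega/n+\PP_{F_0}(\hat x\in T_\omega)\le2/N$. As in Lemma~\ref{lem:lower}, it follows that $\PP_{F_\omega}(\hat x\notin T_\omega)\ge1/2$. Hence $\EE_{F_\omega}\Delta(\hat x)\ge a/2\asymp n^{-\gamma/(2\gamma+1)}$.\qed

%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{Sharpness.} The theorems determine the exponent of the regret, but not its logarithmic factors. In particular, we do not know whether the logarithm of \citet{Serdyukova26} has a counterpart when $\varpi=0$. The constants in Theorem~\ref{th:upper} grow rapidly as $\epsilon\to0$, and we make no claim about computational efficiency.

\paragraph{Loss function.} By Proposition~\ref{prop:bench}(ii), finding an almost optimal point takes the same number of observations, up to a subpolynomial factor, whether or not the frame is known. The polynomial price comes from where these observations must be made. With a known frame they can be kept close to optimal. With an unknown frame and $\varpi>0$, one must either take many more of them or take them at worse points.

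\paragraph{Several rough directions.} Suppose that $\varpi>0$. The hypotheses of Theorem~\ref{th:lower} belong, up to the constant $L$, to every class with smaller smoothness indices. Such a class is in turn contained in one of the form treated here. By continuity of the exponent in Proposition~\ref{prop:bench}(i), the price is therefore polynomial on an open set of vectors $\bbeta\in(0,\infty)^d$. The exact exponent for general $\bbeta$ remains open when $d\ge3$. It would require a version of Lemma~\ref{lem:slice} for level sets of higher codimension.

%% =====================================================================

\end{document}
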